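\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[numbers]{natbib}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Whole-sequence convergence of linesearch-based generalized conditional gradient methods with merely continuous gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Generalized conditional gradient methods with linesearch are known to converge subsequentially when the differentiable part of the objective has only a continuous gradient.
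This paper proves convergence of the whole sequence, for both the nonmonotone Armijo method and the parameter-free method, on definable problems that satisfy a weak curvature condition.
The condition covers strongly convex regularizers and sets, all $\ell_q$ and Schatten-$q$ balls with $1<q<\infty$, and all convex bodies with analytic boundary.
Counterexamples show that uniform convexity of order $\rho$ guarantees convergence exactly when $\rho=2$, and that convergence can fail on every convex body that is not strictly convex.
We also show, without any additional assumption, that every accumulation point of the parameter-free method is stationary.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies the iterates of generalized conditional gradient methods for minimizing $f+g$, where $f$ is continuously differentiable and $g$ is convex.
The function $f$ may be nonconvex, and its gradient need not be Lipschitz or H\"older continuous, even locally.

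The method of \citet{frank1956algorithm} was extended to general compact convex constraints by \citet{levitin1966constrained} and to composite problems by \citet{mine1981minimization}.
Each iteration linearizes $f$, keeps $g$, and moves towards a minimizer of the resulting model.
Subsequential convergence without a Lipschitz gradient was obtained for exact linesearch in \citep{mine1981minimization,bredies2009generalized}, and for Armijo-type linesearch on compact sets in \citep{bertsekas1999nonlinear,malitsky2019model}.

Our starting point is the work of \citet{yagishita2025convergence}, which treats two backtracking methods in the composite setting.
For the average-type nonmonotone Armijo method, it shows that all accumulation points are stationary.
For the parameter-free method of \citet{ito2023parameter}, it shows that \emph{some} accumulation point is stationary if the initial level set is bounded.
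It closes by asking under which conditions the whole sequence converges.

Little is known about this question.
\citet{bolte2024iterates} constructed nonconvergent Frank--Wolfe sequences for smooth convex objectives under open-loop, closed-loop, and exact linesearch rules; backtracking is not treated there.
The closest positive results use the Kurdyka--\L ojasiewicz (KL) inequality together with a Lipschitz gradient.
\citet{aktas2025strongly} proved convergence of the unit-step method for strongly concave $f$.
\citet{rinaldi2020unifying} analyzed variants with away, pairwise, or in-face directions, under a slope condition that the classical direction can violate.
When $g$ is strongly convex, the method is related to proximal gradient methods \citep{bredies2009generalized}, for which KL analyses are available under global or local Lipschitz continuity of the gradient \citep{bonettini2017convergence,kanzow2024convergence}.

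We strengthen both theorems of \citep{yagishita2025convergence} without modifying the algorithms.
\begin{itemize}
\item With no additional assumption, and with no bounded level set, \emph{every} accumulation point of either method is stationary. Along a bounded sequence the Frank--Wolfe gap itself, rather than its running minimum, tends to zero (Theorem \ref{thm:subseq}).
\item If the problem is definable and satisfies a curvature condition near one accumulation point, then the \emph{whole sequence} converges (Theorem \ref{thm:main}). This is our main result. Curvature is measured against an arbitrary analytic strictly convex function, so it is allowed to degenerate, as it does for $\ell_q$ balls with $q>2$. For constrained problems and monotone linesearch, the gradient is allowed to vanish.
\item Curvature cannot be dispensed with. Uniform convexity of any order $\rho>2$ is insufficient (Theorem \ref{thm:rho}). On every convex body that is not strictly convex, one convex semialgebraic objective makes both methods fail to converge, for all parameters and an open set of initial points (Theorem \ref{thm:flat}). The latter result settles the Armijo case not covered by \citep{bolte2024iterates}.
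\end{itemize}

Section \ref{sec:notation} fixes the setting.
The convergence theorems are proved in Section \ref{sec:convergence}, and the counterexamples are given in Section \ref{sec:counter}.
Section \ref{sec:conclusion} contains closing remarks.

\section{Notation and Preliminaries}\label{sec:notation}
Throughout, $\E$ is a finite-dimensional inner product space, $B(x,r)$ is the closed ball with center $x$ and radius $r$, $[x,v]$ is a line segment, and $\delta_C$ is the indicator function of a set $C$.
A convex body is a compact convex set with nonempty interior.
It is strictly convex if its boundary contains no nondegenerate segment.
The problem of interest is
\begin{equation}\label{problem}
    \underset{x\in\E}{\mbox{minimize}}\quad F(x)\coloneqq f(x)+g(x).
\end{equation}
Our standing assumptions are those of \citep{yagishita2025convergence}.
The function $g$ is proper, closed, convex, and supercoercive, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.
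The function $f:\E\to(-\infty,\infty]$ is lower semicontinuous and differentiable at every point of $\dom g$, and $\nabla f$ is continuous on $\dom g$.
Finally, $\inf F>-\infty$.

For $x\in\dom g$, the solution set of the subproblem and the Frank--Wolfe gap are
\[
    S(x)\coloneqq\argmin_{v\in\E}\{\ip{\nabla f(x)}{v}+g(v)\},\qquad
    G(x)\coloneqq\max_{v\in\E}\{\ip{\nabla f(x)}{x-v}+g(x)-g(v)\}\ge0.
\]
A point $x$ is stationary if $-\nabla f(x)\in\partial g(x)$, or equivalently $G(x)=0$.
Following \citep{ito2023parameter}, problem \eqref{problem} has a \emph{uniformly convex structure of order} $\rho\ge2$ if there is $\kappa>0$ such that
\begin{equation}\label{eq:ucs}
    \ip{\nabla f(x)}{y-v}+g(y)-g(v)\ge\frac{\kappa}{\rho}\|y-v\|^\rho
    \qquad(x\in\dom g,\ v\in S(x),\ y\in\E).
\end{equation}

Although $G$ may be discontinuous, its discontinuities are exactly those of $F$.

\begin{lemma}\label{lem:continuity}
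The function $G-F$ is continuous on $\dom g$, and $S$ is nonempty-valued and locally bounded on $\dom g$.
\end{lemma}

\begin{proof}
By supercoercivity, the conjugate $g^*$ is finite everywhere.
Hence $g^*$ is continuous, and $\partial g^*$ is nonempty-valued and bounded on bounded sets.
It remains to note that $S(x)=\partial g^*(-\nabla f(x))$ and
$G(x)-F(x)=\ip{\nabla f(x)}{x}+g^*(-\nabla f(x))-f(x)$.
\end{proof}

We call problem \eqref{problem} \emph{definable near} $\bar x$ if the restrictions of $f$ and $g$ to some open ball centered at $\bar x$ are definable in a common o-minimal structure on the real field.
One such structure contains all semialgebraic functions, the exponential, the logarithm, real powers, and local restrictions of real-analytic functions.
We use three standard facts; see \citep{dries1996geometric}.
\begin{enumerate}[(D1)]
\item Sets and functions described by first-order formulas in definable data, such as derivatives, infima, and unique minimizers, are definable. A definable subset of $\R$ is a finite union of points and intervals.
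\item A definable function $(0,\eta)\to\R$ is $C^1$ and monotone on $(0,\eta')$ for some $\eta'>0$.
\item A definable family of nonempty sets has a definable selection.
\end{enumerate}

A \emph{kernel at} $\bar x$ is a real-analytic strictly convex function $h:U\to\R$, where $U$ is an open ball centered at $\bar x$.
Its Hessian may be singular.
We write
\[
    J_h(x,z)\coloneqq\frac{h(x)+h(z)}{2}-h\Big(\frac{x+z}{2}\Big)\qquad(x,z\in U).
\]
For example, $J_h(x,z)=\|x-z\|^2/4$ when $h=\|\cdot\|^2$.

\section{Convergence results}\label{sec:convergence}
We recall the two methods analyzed in \citep{yagishita2025convergence}.
Algorithm \ref{alg:armijo} uses the averaged reference values of \citet{zhang2004nonmonotone}, and Algorithm \ref{alg:free} is due to \citet{ito2023parameter}.

\begin{algorithm}[H]
\caption{Nonmonotone generalized conditional gradient method}\label{alg:armijo}
\begin{algorithmic}
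\STATE {\bfseries Input:} $x^0\in\dom g$, $\beta,\sigma\in(0,1)$, $p\in(0,1]$, and $F_0=F(x^0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE Pick $v^k\in S(x^k)$ and put $d^k=v^k-x^k$. Stop if $G(x^k)=0$.
\STATE Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\ldots\}$ with $F(x^k+td^k)\le F_k-\sigma tG(x^k)$.
\STATE Put $x^{k+1}=x^k+t_kd^k$, pick $p_{k+1}\in[p,1]$, and put $F_{k+1}=p_{k+1}F(x^{k+1})+(1-p_{k+1})F_k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Parameter-free generalized conditional gradient method}\label{alg:free}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$ and $L_{-1}>0$.
\FOR{$k=0,1,2,\ldots$}
\STATE Pick $v^k\in S(x^k)$ and put $d^k=v^k-x^k$. Stop if $G(x^k)=0$.
\STATE Find the smallest $L\in\{L_{k-1}/2,L_{k-1},2L_{k-1},\ldots\}$ for which $t=\min\{1,G(x^k)/(2L\|d^k\|^2)\}$ satisfies
\[
F(x^k+td^k)\le F(x^k)-\tfrac12tG(x^k)+\tfrac12Lt^2\|d^k\|^2.
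\]
\STATE Put $L_k=L$, $t_k=t$, and $x^{k+1}=x^k+t_kd^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A run that stops has found a stationary point, so in this section we consider infinite runs; thus $G(x^k)>0$ for all $k$.
To treat both methods at once, we set $F_k=F(x^k)$, $p_k=p=1$, and $\sigma=1/2$ for Algorithm \ref{alg:free}.
A run is \emph{monotone} if $p_k=1$ for all $k$.

We begin with a locally uniform form of the descent estimate in \citep[Lemma 3.1]{yagishita2025convergence}.

\begin{lemma}\label{lem:descent}
For $\bar x\in\dom g$ and $\varepsilon>0$, there are $r>0$ and $\bar t\in(0,1)$ such that
\[
    F(x+t(v-x))\le F(x)-tG(x)+\varepsilon t
    \qquad(x\in B(\bar x,r)\cap\dom g,\ v\in S(x),\ 0\le t\le\bar t).
\]
\end{lemma}

\begin{proof}
Put $d=v-x$.
The convexity of $g$ and the mean-value theorem give
\begin{equation}\label{eq:mvt}
    F(x+td)\le F(x)-tG(x)+t\ip{\nabla f(\xi)-\nabla f(x)}{d}
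\end{equation}
for some $\xi\in[x,x+td]\subset\dom g$.
By Lemma \ref{lem:continuity}, $d$ is bounded for $x$ near $\bar x$.
The claim follows from the continuity of $\nabla f$ at $\bar x$.
\end{proof}

The next proposition collects basic facts from \citep{yagishita2025convergence}.
We include the short proof.

\begin{proposition}\label{prop:basic}
In both algorithms the linesearch is finite, and a trial stepsize $t$ is accepted whenever
\begin{equation}\label{eq:sufficient}
    F(x^k+td^k)\le F(x^k)-\sigma tG(x^k).
\end{equation}
With $c_0\coloneqq p\sigma/2$, we have
\begin{equation}\label{eq:decrease}
    F(x^{k+1})\le F_{k+1}\le F_k-c_0t_kG(x^k).
\end{equation}
Moreover, $\{F_k\}$ and $\{F(x^k)\}$ have a common finite limit $F_\infty$.
\end{proposition}

\begin{proof}
Assume inductively that $F(x^k)\le F_k$.
Then \eqref{eq:sufficient} implies acceptance, and it holds for small $t$ by Lemma \ref{lem:descent}.
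The accepted step satisfies $F(x^{k+1})\le F_k-\frac{\sigma}{2}t_kG(x^k)$; for Algorithm \ref{alg:free}, this follows from $2L_kt_k\|d^k\|^2\le G(x^k)$.
Averaging with $F_k$ gives \eqref{eq:decrease}.
Hence $\{F_k\}$ decreases to a finite limit, and $0\le F_k-F(x^{k+1})\le(F_k-F_{k+1})/p\to0$.
\end{proof}

Algorithm \ref{alg:free} can take a short step merely because it has inherited a large $L_{k-1}$.
The following lemma limits this effect.

\begin{lemma}\label{lem:short}
Suppose that $t_k\to0$ and that, for some $\bar t\in(0,1)$, inequality \eqref{eq:sufficient} holds for all $t\in(0,\bar t]$ and all large $k$.
Then the method is Algorithm \ref{alg:free}, and $2^kG(x^k)/\|d^k\|^2\to0$.
\end{lemma}

\begin{proof}
If a trial is rejected at a late iteration $k$, the last rejected stepsize exceeds $\bar t$.
Then $t_k\ge\beta\bar t$ in Algorithm \ref{alg:armijo}, and $t_k\ge\bar t/2$ in Algorithm \ref{alg:free}.
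Since $t_k\to0$, the first trial is accepted for all large $k$.
In Algorithm \ref{alg:armijo} this would mean $t_k=1$, which is impossible.
In Algorithm \ref{alg:free} it means that $2^kL_k$ is eventually constant, while $t_k=G(x^k)/(2L_k\|d^k\|^2)$ for large $k$.
\end{proof}

Our first theorem needs only the standing assumptions.

\begin{theorem}\label{thm:subseq}
Let $\{x^k\}$ be generated by Algorithm \ref{alg:armijo} or \ref{alg:free}, and let $x^*$ be any accumulation point.
Then $x^*$ is stationary, $F(x^k)\to F(x^*)$, and $G(x^k)\to0$ along every subsequence converging to $x^*$.
In particular, $\lim_{k\to\infty}G(x^k)=0$ if $\{x^k\}$ is bounded.
\end{theorem}

\begin{proof}
Lower semicontinuity gives $F(x^*)\le F_\infty$, so $x^*\in\dom g$.
Put
\[
    \gamma\coloneqq G(x^*)+\big(F_\infty-F(x^*)\big),
\]
a sum of two nonnegative terms.
Since $G(x^k)=(G-F)(x^k)+F(x^k)$, Lemma \ref{lem:continuity} shows that $G(x^k)$ is arbitrarily close to $\gamma$ when $k$ is large and $x^k$ is close to $x^*$.
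It therefore suffices to prove $\gamma=0$.

Suppose that $\gamma>0$.
Apply Lemma \ref{lem:continuity}, and Lemma \ref{lem:descent} with $\varepsilon=(1-\sigma)\gamma/2$.
We obtain $r,D>0$, $\bar t\in(0,1)$, and $k_0$ such that every $k$ in $K\coloneqq\{k\ge k_0\mid x^k\in B(x^*,r)\}$ satisfies
\[
    G(x^k)\ge\gamma/2,\qquad\|d^k\|\le D,\qquad\text{\eqref{eq:sufficient} for all }t\in(0,\bar t].
\]
By \eqref{eq:decrease}, $\sum_{k\in K}t_k<\infty$.
Choose $k_1\in K$ with $\|x^{k_1}-x^*\|+D\sum_{k\in K,\,k\ge k_1}t_k<r$.
By induction, every $k\ge k_1$ belongs to $K$, and hence $t_k\to0$.
Lemma \ref{lem:short} now contradicts $G(x^k)/\|d^k\|^2\ge\gamma/(2D^2)$.
\end{proof}

Theorem \ref{thm:subseq} contains Theorems 3.1 and 3.2 of \citep{yagishita2025convergence}.
The identity $F(x^*)=F_\infty$, which is not automatic for discontinuous $g$, will be needed below.

\subsection{A KL-type inequality for the Frank--Wolfe gap}
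The usual KL argument \citep{attouch2013convergence} bounds a subgradient of $F$ by a multiple of the step length.
No such bound is available here.
For instance, the iterates may stay in the interior of a feasible set on which $\|\nabla f\|$ is bounded away from zero.
We instead prove an inequality for $G$ itself.
It involves a weight $m$ of one of two types:
\begin{enumerate}[(W1)]
\item $m\equiv1$;
\item $g$ is an indicator function and $m(x)=\|\nabla f(x)\|$.
\end{enumerate}
The proof uses the idea of \citet{kurdyka1998gradients} of following a definable curve of nearly worst points across the level sets.
We apply it to a regularized gap function, of the kind introduced by \citet{fukushima1992equivalent} and underlying the forward--backward envelope \citep{themelis2018forward}.

\begin{proposition}\label{prop:kl}
Let problem \eqref{problem} be definable near $\bar x\in\dom g$, and let $m$ be of type (W1) or (W2).
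Then there are $r,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,\infty)$, which is $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
\[
    \varphi'\big(F(x)-F(\bar x)\big)\sqrt{m(x)G(x)}\ge1
\]
for all $x\in B(\bar x,r)$ with $0<F(x)-F(\bar x)<\eta$.
\end{proposition}

\begin{proof}
Choose $B=B(\bar x,r)$ inside the ball of definability, so small that $\nabla f$ is bounded on $B\cap\dom g$.
For $x\in B\cap\dom g$ with $m(x)>0$, put $u(x)=\nabla f(x)/m(x)$ and
\[
    P(x)\coloneqq\max_{z\in B}\Big\{\ip{u(x)}{x-z}+g(x)-g(z)-\frac12\|z-x\|^2\Big\},
\]
and let $z(x)$ be the unique maximizer.
The maximized function is $1$-strongly concave and vanishes at $z=x$.
This gives the first of the inequalities
\begin{equation}\label{eq:P}
    \tfrac12\|z(x)-x\|^2\le P(x)\le G(x)/m(x),
\end{equation}
and the second follows from the definition of $G$ for both types of weight.
Put $Q(x)=m(x)\sqrt{P(x)}$, with $Q(x)=0$ if $m(x)=0$.
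Then $Q$ is definable and $Q\le\sqrt{mG}$.

Let $X_s=\{x\in B\mid F(x)=F(\bar x)+s\}$.
By (D1), $X_s$ is either empty for all small $s>0$ or nonempty for all small $s>0$.
In the first case there is nothing to prove.
In the second, put $\mu(s)=\inf_{X_s}Q$, and use (D3) to select a definable curve $x(s)\in X_s$ with
\begin{equation}\label{eq:curve}
    Q(x(s))<\mu(s)+s.
\end{equation}
From now on $s$ ranges over an interval $(0,\eta)$, which we shrink as needed.
By (D2), $x(s)$ and $g(x(s))$ are $C^1$.
Differentiating $F(x(s))=F(\bar x)+s$ gives $\ip{\nabla f(x)}{x'}+(g\circ x)'=1$.
In case (W2) we have $g\circ x=0$, so $\nabla f(x(s))\ne0$.
Thus in both cases $m>0$ along the curve, and
\begin{equation}\label{eq:level}
    \ip{u}{x'}+(g\circ x)'=1/m.
\end{equation}
Here and below, $m,u,z,P$ are evaluated at $x(s)$, and primes denote derivatives in $s$.
By (D2), we may assume that $P$, $g\circ z$, and all coordinates of $x,u,z$ are $C^1$ and monotone.

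The optimality of $z$ means that $x-z-u\in\partial(g+\delta_B)(z)$.
Hence the function $\tau\mapsto g(z(\tau))-\ip{x(s)-z(s)-u(s)}{z(\tau)}$ is minimized at $\tau=s$, and so
\[
    (g\circ z)'=\ip{x-z-u}{z'}.
\]
When we differentiate $P=\ip{u}{x-z}+g(x)-g(z)-\frac12\|x-z\|^2$, the terms containing $z'$ therefore cancel.
Using \eqref{eq:level}, we obtain
\begin{equation}\label{eq:identity}
    \frac1m=P'+\ip{u'-x'}{z-x}.
\end{equation}
If $P$ vanished at some $s$, then $P'=0$ and $z=x$ there, contradicting \eqref{eq:identity}.
So $P>0$.
Dividing \eqref{eq:identity} by $\sqrt P$ and using \eqref{eq:P} gives
\begin{equation}\label{eq:integrable}
    \frac{1}{Q(x(s))}\le2\big|(\sqrt P)'\big|+\sqrt2\,\big(\|u'\|+\|x'\|\big).
\end{equation}
The curves $x$ and $u$ are bounded.
So is $P$, because $f$ and $g$ are bounded below on $B$ and $g(x(s))=F(\bar x)+s-f(x(s))$.
A bounded monotone $C^1$ function has an integrable derivative, so the right-hand side of \eqref{eq:integrable} is integrable on $(0,\eta)$.
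By \eqref{eq:curve}, so is $1/(\mu(s)+s)$.

It follows that $\mu(s)\le s$ cannot hold for all small $s$.
By (D1), $\mu(s)>s$ for all small $s$, and then $1/\mu(s)\le2/(\mu(s)+s)$ is integrable.
By (D2), we may assume that $1/\mu$ is continuous and monotone.
If it is nonincreasing, take $\varphi(s)=\int_0^s d\tau/\mu(\tau)$.
Otherwise it is bounded near $0$, and we take a linear $\varphi$ with $\varphi'\ge1/\mu$.
In both cases $\varphi'(s)Q(x)\ge1$ for $x\in X_s$.
\end{proof}

No modulus of continuity of $\nabla f$ enters this proof.
Its role is played by the finite length of the bounded definable curve $u$.

\subsection{Convergence of the whole sequence}
Proposition \ref{prop:kl} will control the sum of $t_k\sqrt{G(x^k)/m(x^k)}$.
If the curvature degenerates, this quantity does not bound $\|x^{k+1}-x^k\|$.
The next lemma allows us to bound the increments of $\nabla h(x^k)$ instead.
The comparison with a Taylor polynomial in its proof is a familiar device for convex functions of finite type; cf.\ \citep{bruna1988convex}.

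\begin{lemma}\label{lem:kernel}
Let $h$ be a kernel at $\bar x$.
There are $r,M>0$ such that
\[
    \|\nabla h(x+t(z-x))-\nabla h(x)\|\le Mt\sqrt{J_h(x,z)}\qquad(x,z\in B(\bar x,r),\ 0\le t\le1).
\]
\end{lemma}

\begin{proof}
For a unit vector $e$, put $\psi_{x,e}(s)=\ip{\nabla^2h(x+se)e}{e}\ge0$.
By strict convexity, the analytic function $\psi_{\bar x,e}$ does not vanish identically near $0$, so one of its Taylor coefficients at $0$ is nonzero.
These coefficients are continuous in $(x,e)$, and the unit sphere is compact.
Hence there are an integer $N$, a constant $c>0$, and a ball $B(\bar x,r)\subset U$ with $r\le1/2$, such that
\[
    \max_{0\le j\le N}|\psi_{x,e}^{(j)}(0)|/j!\ge c\qquad(x\in B(\bar x,r),\ \|e\|=1).
\]
Let $x\ne z$ lie in $B(\bar x,r)$, and write $z=x+\ell e$ with $0<\ell\le2r$.
Put $\omega(s)=\psi_{x,e}(\ell s)$ for $s\in[0,1]$.
Let $\pi$ be the Taylor polynomial of $\omega$ of degree $N$ at $0$, and let $[\pi]$ be the largest absolute value of its coefficients.
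Then $[\pi]\ge c\ell^N$, and Taylor's theorem gives
\[
    \max_{[0,1]}|\omega-\pi|\le K\ell^{N+1}\le(2Kr/c)[\pi]
\]
with $K$ independent of $x$ and $z$.
By the equivalence of norms on polynomials of degree at most $N$, there is $c_N>0$, depending only on $N$, with $\int_0^1\min\{s,1-s\}|\pi(s)|\,ds\ge c_N[\pi]$.
Decrease $r$, keeping $c$ and $K$, so that $2Kr/c\le c_N$.
Then $\max_{[0,1]}\omega\le(N+1+c_N)[\pi]$.
Since $\omega\ge0$ and $\int_0^1\min\{s,1-s\}\,ds=1/4$, we also have
\[
    J_h(x,z)=\frac{\ell^2}{2}\int_0^1\min\{s,1-s\}\,\omega(s)\,ds\ge\frac38c_N\ell^2[\pi].
\]
Thus $\ell^2\omega(s)\le M_1J_h(x,z)$ on $[0,1]$ for a constant $M_1$.

Let $M_2$ bound $\|\nabla^2h\|$ on $B(\bar x,r)$.
A positive semidefinite operator $H$ satisfies $\|Hd\|^2\le\|H\|\ip{Hd}{d}$.
Therefore
\[
    \|\nabla^2h(x+s(z-x))(z-x)\|^2\le M_2\ell^2\omega(s)\le M_1M_2J_h(x,z).
\]
Taking square roots and integrating over $s\in[0,t]$ proves the lemma.
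\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\{x^k\}$ be generated by Algorithm \ref{alg:armijo} or \ref{alg:free}, and let $x^*$ be an accumulation point near which problem \eqref{problem} is definable.
Suppose that some kernel $h:U\to\R$ at $x^*$ satisfies the curvature condition
\begin{equation}\label{eq:curvature}
    G(x)\ge m(x)J_h(x,z)\qquad(x\in U\cap\dom g,\ v\in S(x),\ z\in[x,v]\cap U),
\end{equation}
where one of the following holds:
\begin{enumerate}[(a)]
\item $m\equiv1$;
\item $g$ is an indicator function, $m=\|\nabla f\|$, and either the run is monotone or $\nabla f(x^*)\ne0$.
\end{enumerate}
Then the whole sequence converges to the stationary point $x^*$, and $G(x^k)\to0$.
If $\nabla^2h(x^*)$ is positive definite, then moreover $\sum_k\|x^{k+1}-x^k\|<\infty$.
\end{theorem}

\begin{proof}
If (b) holds with $\nabla f(x^*)\ne0$, then (a) holds for a positive multiple of $h$ on a smaller ball.
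So we may assume that $m\equiv1$ or that the run is monotone.
Choose $B=B(x^*,r)\subset U$ on which Proposition \ref{prop:kl} and Lemma \ref{lem:kernel} apply, and on which $\|v-x\|\le D$ for all $v\in S(x)$, where $D\ge r$.
Since $G(x^k)>0$, we have $m(x^k)>0$.
Put
\[
    s_k\coloneqq t_k\sqrt{G(x^k)/m(x^k)},\qquad R_k\coloneqq F_k-F(x^*),\qquad e_k\coloneqq F(x^k)-F(x^*).
\]
By Proposition \ref{prop:basic} and Theorem \ref{thm:subseq}, $e_k\le R_k$ and $R_k$ decreases strictly to $0$.
We consider only indices $k\ge1$ with $R_k<\eta$.

\emph{Step 1: a summable bound.}
We claim that $x^k\in B$ implies
\begin{equation}\label{eq:summable}
    s_k\le\Delta_k\coloneqq\frac{2}{c_0}\big(\varphi(R_k/2)-\varphi(R_{k+1}/2)\big)+\frac{4}{p\sqrt{c_0}}\big(\sqrt{R_{k-1}}-\sqrt{R_k}\big).
\end{equation}
Both terms of $\Delta_k$ are nonnegative and telescope, so $\sum_k\Delta_k<\infty$.

If $e_k\ge R_k/2$, then Proposition \ref{prop:kl}, inequality \eqref{eq:decrease}, and the concavity of $\varphi$ give
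\[
    s_k\le\varphi'(e_k)t_kG(x^k)\le\varphi'(R_k/2)\frac{R_k-R_{k+1}}{c_0}\le\frac{2}{c_0}\big(\varphi(R_k/2)-\varphi(R_{k+1}/2)\big).
\]
If $e_k<R_k/2$, then the run is not monotone, so $m\equiv1$.
In this case
\[
    R_k=p_ke_k+(1-p_k)R_{k-1}\le(1-p/2)R_{k-1},
\]
and hence $\sqrt{R_k}\le(1-p/4)\sqrt{R_{k-1}}$.
Using $t_k\le1$ and \eqref{eq:decrease}, we get
\[
    s_k\le\sqrt{t_kG(x^k)}\le\sqrt{R_{k-1}/c_0}\le\frac{4}{p\sqrt{c_0}}\big(\sqrt{R_{k-1}}-\sqrt{R_k}\big).
\]
This proves \eqref{eq:summable}.

\emph{Step 2: one iteration.}
Put $\theta=r/(2D)\le1/2$ and $\varepsilon_0=\min\{J_h(x,z)\mid x,z\in B,\ \|x-z\|=r/2\}>0$.
We claim that if $x^k\in B(x^*,r/2)$ and $s_k<\theta\sqrt{\varepsilon_0}$, then
\begin{equation}\label{eq:onestep}
    x^{k+1}\in B\qquad\text{and}\qquad\|\nabla h(x^{k+1})-\nabla h(x^k)\|\le(M/\theta)s_k.
\end{equation}
Suppose first that $t_k\|d^k\|>r/2$.
Then $t_k>\theta$, and the point of $[x^k,v^k]$ at distance $r/2$ from $x^k$ lies in $B$.
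By \eqref{eq:curvature}, $s_k>\theta\sqrt{\varepsilon_0}$, a contradiction.
Hence $t_k\|d^k\|\le r/2$, and $z=x^k+\max\{t_k,\theta\}d^k$ lies in $[x^k,v^k]\cap B$.
We have $x^{k+1}=x^k+t(z-x^k)$ with $t=\min\{1,t_k/\theta\}$.
Lemma \ref{lem:kernel} and \eqref{eq:curvature} now yield \eqref{eq:onestep}.

\emph{Step 3: trapping.}
We apply the capture argument of \citep{absil2005convergence,attouch2013convergence} to the sequence $\{\nabla h(x^k)\}$.
Strict convexity makes $\nabla h$ injective, so
\[
    \varepsilon_1\coloneqq\min\{\|\nabla h(x)-\nabla h(x^*)\|\mid r/2\le\|x-x^*\|\le r\}>0.
\]
Since $x^*$ is an accumulation point, there is $k_1$ such that $x^{k_1}\in B(x^*,r/2)$, $\Delta_k<\theta\sqrt{\varepsilon_0}$ for all $k\ge k_1$, and
\[
    \|\nabla h(x^{k_1})-\nabla h(x^*)\|+\frac M\theta\sum_{k\ge k_1}\Delta_k<\varepsilon_1.
\]
If $x^{k_1},\ldots,x^k\in B(x^*,r/2)$, then \eqref{eq:summable} and \eqref{eq:onestep} give $x^{k+1}\in B$ and $\|\nabla h(x^{k+1})-\nabla h(x^*)\|<\varepsilon_1$.
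Thus $x^{k+1}\in B(x^*,r/2)$.
By induction, \eqref{eq:summable} and \eqref{eq:onestep} hold for all $k\ge k_1$, and so
\[
    \sum_{k\ge k_1}\|\nabla h(x^{k+1})-\nabla h(x^k)\|<\infty.
\]
Hence $\{\nabla h(x^k)\}$ converges.
As $\nabla h$ is a homeomorphism of the compact set $B$ onto its image, $\{x^k\}$ converges, necessarily to $x^*$.
Theorem \ref{thm:subseq} gives stationarity and $G(x^k)\to0$.
If $\nabla^2h(x^*)$ is positive definite, then $\nabla h$ has a Lipschitz inverse near $x^*$, which gives the last assertion.
\end{proof}

Condition \eqref{eq:curvature} can often be checked from $g$ alone.
In the next proposition, the hypothesis of (ii) is a local form of relative strong convexity \citep{lu2018relatively}.

\begin{proposition}\label{prop:sufficient}
Let $h:U\to\R$ be a kernel at $x^*\in\dom g$.
\begin{enumerate}[(i)]
\item If \eqref{eq:ucs} holds with $\rho=2$ and $h=2\kappa\|\cdot\|^2$, then \eqref{eq:curvature} holds with $m\equiv1$.
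\item If $g-h$ is convex on $U$, then \eqref{eq:curvature} holds with $m\equiv1$.
\item If $g=\delta_C$ and $B(\frac{x+z}{2},J_h(x,z))\subset C$ for all $x,z\in C\cap U$, then \eqref{eq:curvature} holds with $m=\|\nabla f\|$.
\item Suppose that $g=\delta_C$ and $C\cap U=\{x\in U\mid c(x)\le0\}$, where $c:U\to\R$ and $c-h$ is convex. Then the hypothesis of (iii) holds for a positive multiple of $h$ on a smaller ball.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), taking $y=x$ in \eqref{eq:ucs} gives $G(x)\ge\frac\kappa2\|x-v\|^2\ge J_h(x,z)$.

For (ii) and (iii), put $\ell=\ip{\nabla f(x)}{\cdot}+g$ and $y=(x+z)/2$.
Then $G(x)=\ell(x)-\ell(v)$, and convexity gives $\ell\le\ell(x)$ on $[x,v]$.
In (ii),
\[
    \ell(v)\le\ell(y)\le\tfrac12(\ell(x)+\ell(z))-J_h(x,z)\le\ell(x)-J_h(x,z).
\]
In (iii), minimizing $\ell$ over $B(y,J_h(x,z))$ gives $\ell(v)\le\ell(y)-\|\nabla f(x)\|J_h(x,z)$, and $\ell(y)\le\ell(x)$.

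For (iv), the convex function $c$ is $K$-Lipschitz on some $B(x^*,2r)\subset U$.
Increase $K$ so that $J_h(x,z)\le Kr$ for $x,z\in B(x^*,r)$.
For $x,z\in C\cap B(x^*,r)$, we have $c(\frac{x+z}2)\le-J_h(x,z)$.
Hence $c\le0$ on $B(\frac{x+z}2,J_h(x,z)/K)\subset B(x^*,2r)$.
\end{proof}

Below, $\|\cdot\|_q$ is the $\ell_q$ norm of a vector or the Schatten-$q$ norm of a matrix.
A compact convex set $C$ is strongly convex if, for some $\alpha>0$, it contains $B(\frac{x+z}2,\alpha\|x-z\|^2)$ for all $x,z\in C$.

\begin{corollary}\label{cor:examples}
Let $\{x^k\}$ be generated by Algorithm \ref{alg:armijo} or \ref{alg:free}, and let problem \eqref{problem} be definable near an accumulation point $x^*$.
Then $x^k\to x^*$ in each of the following cases:
\begin{enumerate}[(i)]
\item the problem has a uniformly convex structure of order $2$, as it does when $g$ is strongly convex;
\item $g=g_0+\lambda\|\cdot\|_q^q$, where $g_0$ is proper closed convex, $\lambda>0$, and $1<q<\infty$.
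\end{enumerate}
If $g=\delta_C$, and the run is monotone or $\nabla f(x^*)\ne0$, the same holds in the following cases:
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item $C$ is strongly convex;
\item $C$ is a ball of $\|\cdot\|_q$ with $1<q<\infty$;
\item $C$ is a convex body whose boundary is a real-analytic hypersurface.
\end{enumerate}
In cases (i) and (iii), the sequence has finite length.
\end{corollary}

\begin{proof}
Cases (i) and (iii) follow from Theorem \ref{thm:main} and Proposition \ref{prop:sufficient} with a quadratic kernel.

For (ii) and (iv), fix an even integer $N\ge q$ and a number $R>\|x^*\|$.
A comparison of second derivatives shows that the even $C^1$ function $s\mapsto|s|^q-\varepsilon s^N$ is convex on $[-R,R]$ for small $\varepsilon>0$.
With $h=\varepsilon\|\cdot\|_N^N$, the function $\|\cdot\|_q^q-h$ is therefore convex near $x^*$.
For matrices, we use here that an absolutely symmetric closed convex function of the singular values is convex \citep{lewis1995convex}.
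The function $h$ is a coercive convex polynomial.
It is strictly convex, since otherwise it would be affine on a segment, and hence on a whole line.
So Proposition \ref{prop:sufficient} (ii) and (iv) apply.

For (v), we again use Proposition \ref{prop:sufficient} (iv).
If $x^*$ is an interior point, take $c=h=\|\cdot-x^*\|^2-1$ on a small ball.
Otherwise, in suitable orthonormal coordinates $x=(\tilde x,x_n)$, the set $C$ is given near $x^*$ by $x_n\ge\psi(\tilde x)$, with $\psi$ convex and analytic.
The boundary contains no nondegenerate segment, since analyticity would extend a maximal one beyond its endpoints.
Hence $\psi$ is strictly convex, and so is $c=h=\exp(\psi(\tilde x)-x_n)-1$.
\end{proof}

\section{Nonconvergence results}\label{sec:counter}
This section examines the hypotheses of Theorem \ref{thm:main}.
All objectives constructed here are semialgebraic, so the failures are not caused by a lack of definability of $f$.

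\subsection{Uniform convexity of order larger than two}
We first show that the order $2$ in Corollary \ref{cor:examples} (i) cannot be increased.
We use the semialgebraic Whitney extension theorem \citep{kurdyka2014whitney} in the following form.
Let $X\subset\E$ be compact and semialgebraic, and let $f_0:X\to\R$ and $u_0:X\to\E$ be continuous and semialgebraic.
If $f_0(x')-f_0(x)-\ip{u_0(x)}{x'-x}=o(\|x'-x\|)$ uniformly for $x,x'\in X$, then some semialgebraic $C^1$ function $f:\E\to\R$ satisfies $f=f_0$ and $\nabla f=u_0$ on $X$.

\begin{theorem}\label{thm:rho}
For every $\rho>2$, there are a semialgebraic instance of \eqref{problem} with $\dim\E=20$ and a point $x^0$ with the following properties.
\begin{enumerate}[(i)]
\item The problem has a uniformly convex structure of order $\rho$, and $C=\dom g$ is a strictly convex body.
\item Algorithm \ref{alg:armijo} with any parameters, and Algorithm \ref{alg:free} with any sufficiently small $L_{-1}$, generate a sequence whose accumulation points form a simple closed curve on which $\nabla f\ne0$.
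\item The same sequence is generated when $g$ is replaced by $\delta_C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose an integer $N\ge2$ with $\rho_0\coloneqq2(N+2)/(N-1)\le\rho$.
We prescribe a nonconvergent dynamical system and then realize it by the algorithms.

\emph{Step 1: the dynamics.}
Let
\[
    \Sigma\coloneqq\big\{w=(z,y,a,b)\in\R^2\times\R^3\ \big|\ \|z\|=1,\ 0\le y\le1/4,\ (a,b)=\pm(y^{N-1},y^{N+2})\big\}.
\]
For $w\in\Sigma$, put $\lambda=1-y^N$ and
\[
    w_+=(z_+,y_+,a_+,b_+)\coloneqq(z_+,\ \lambda y,\ -\lambda^{N-1}a,\ -\lambda^{N+2}b),
\]
where $z_+$ is the rotation of $z$ by the angle $\arctan(y^N)$.
The map $w\mapsto w_+$ is continuous and semialgebraic, and it sends $\Sigma$ into itself.
Bernoulli's inequality gives
\begin{equation}\label{eq:lambda}
    \lambda^{2N+2}\ge1-(2N+2)4^{-N}\ge1/2.
\end{equation}
Along an orbit with $y_0>0$, we have $y_{k+1}=(1-y_k^N)y_k\downarrow0$, and hence $\sum_ky_k^N=\infty$.
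The rotation angles thus tend to zero and have an infinite sum.
So the orbit accumulates exactly on the circle $\Sigma\cap\{y=0\}$.

\emph{Step 2: a family of quadratics.}
Put $n(w)=(z_+-z)/(a-a_+)$ if $y>0$, and $n(w)=0$ if $y=0$.
Since $\|n(w)\|\le y^N/y^{N-1}=y$, the map $n$ is continuous.
For $w\in\Sigma$ and $w'=(z',y',a',b')\in\R^5$, define
\[
    \Theta_w(w')\coloneqq\|z'-z_++(a'-a_+)n(w)\|^2+(y'-y_+)^2+(b'-b_+)^2.
\]
Write $\Theta_w(w')=\ip{M_w(w'-w_+)}{w'-w_+}$, where the symmetric matrix $M_w\ne0$ is continuous and semialgebraic in $w$.
Let $\E$ be the product of $\R^5$ and the space of symmetric $5\times5$ matrices.
Put $V(w)=(w,ww^\top)$ and $u(w)=(-2M_ww_+,M_w)\ne0$.
Then
\begin{equation}\label{eq:lift}
    \Theta_w(w')=\ip{u(w)}{V(w')-V(w_+)}.
\end{equation}
On $\Sigma$ we have $a=\operatorname{sign}(b)|b|^{2/\rho_0}$.
For $w,w'\in\Sigma$ and $\Theta=\Theta_w(w')$, it follows that
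\[
    |y'-y_+|,\ |b'-b_+|\le\Theta^{1/2},\qquad|a'-a_+|\le2\Theta^{1/\rho_0},\qquad\|z'-z_+\|\le\Theta^{1/2}+|a'-a_+|.
\]
Since $\rho_0>2$, $\Theta$ is bounded, and $V$ is Lipschitz on $\Sigma$, there is $\kappa_0>0$ with
\begin{equation}\label{eq:growth}
    \Theta_w(w')\ge\kappa_0\|V(w')-V(w_+)\|^{\rho_0}\qquad(w,w'\in\Sigma).
\end{equation}

\emph{Step 3: the function $f$.}
Put $\chi(y)=1+(1-y^N)^{N+2}$, which lies in $[1,2]$ for $0\le y\le1/4$.
The first square in $\Theta_w$ vanishes at $w'=w$, so
\[
    \Theta_w(w)=y^{2N+2}\big(1+\chi(y)^2y^2\big),\qquad\nabla\Theta_w(w)=\big(0,\ 2y^{N+1},\ 0,\ 2\chi(y)b\big).
\]
Let $\psi$ be a polynomial with $\psi'(y)=2y^{N+1}-\chi'(y)y^{2N+4}$, and put $\Phi(w)=\psi(y)+\chi(y)b^2$ on $\R^5$.
Then $\nabla\Phi(w)=\nabla\Theta_w(w)$ for $w\in\Sigma$.
By \eqref{eq:lift}, uniformly for $w,w'\in\Sigma$,
\[
    \ip{u(w)}{V(w')-V(w)}=\Theta_w(w')-\Theta_w(w)=\Phi(w')-\Phi(w)+O(\|w'-w\|^2).
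\]
As $\|w'-w\|\le\|V(w')-V(w)\|$, the extension theorem applies on $V(\Sigma)$.
It yields a semialgebraic $C^1$ function $f$ with $f(V(w))=\Phi(w)$ and $\nabla f(V(w))=u(w)$ for $w\in\Sigma$.

On $\Sigma$, the function $\Phi$ equals $\psi(y)+\chi(y)y^{2N+4}$, whose derivative in $y$ is at least $2y^{N+1}$.
Using \eqref{eq:lambda} and $1+\chi(y)^2y^2\le5/4$, we get
\begin{equation}\label{eq:unitstep}
    \Phi(w)-\Phi(w_+)\ge2(\lambda y)^{N+1}y^{N+1}\ge\sqrt2\,y^{2N+2}\ge\Theta_w(w).
\end{equation}

\emph{Step 4: the function $g$.}
Define
\[
    c(x)\coloneqq\max_{w\in\Sigma}\big\{\kappa_0\|x-V(w_+)\|^{\rho_0}-\ip{u(w)}{x-V(w_+)}\big\},\qquad C\coloneqq\{x\mid c(x)\le0\},\qquad g\coloneqq c+\delta_C.
\]
The function $c$ is finite, convex, coercive, and semialgebraic.
By \eqref{eq:lift} and \eqref{eq:growth}, $V(\Sigma)\subset C$, and then $c(V(w_+))=0$ for all $w\in\Sigma$.
The parallelogram law and $\rho_0\ge2$ give $\frac12(\|x\|^{\rho_0}+\|x'\|^{\rho_0})\ge\|\frac{x+x'}2\|^{\rho_0}+\|\frac{x-x'}2\|^{\rho_0}$.
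Consequently,
\[
    c\Big(\frac{x+x'}2\Big)\le\frac{c(x)+c(x')}2-\kappa_0\Big\|\frac{x-x'}2\Big\|^{\rho_0}.
\]
Thus $C$ is a strictly convex body.
Moreover, if $\ell$ is the sum of $g$ and a linear function, and $v$ minimizes $\ell$, then $\ell(x)-\ell(v)\ge2\kappa_0\|(x-v)/2\|^{\rho_0}$.
Since $C$ is bounded and $\rho\ge\rho_0$, this proves (i).

\emph{Step 5: the iterates.}
Both $g$ and $\delta_C$ majorize $c$ and vanish at $V(w_+)$.
By the definition of $c$, we therefore have $S(V(w))=\{V(w_+)\}$ for either choice.
Let $\{w^k\}$ be an orbit with $y_0>0$ whose initial point lies in the image of $w\mapsto w_+$, and put $x^k=V(w^k)$.
By \eqref{eq:lift}, \eqref{eq:unitstep}, and \eqref{eq:lambda},
\[
    F(x^k)-F(x^{k+1})\ge G(x^k)=\Theta_{w^k}(w^k)\ge2^{-k}y_0^{2N+2}.
\]
So $t=1$ satisfies \eqref{eq:sufficient}, and Algorithm \ref{alg:armijo} generates $\{x^k\}$.
If $L_{-1}\le y_0^{2N+2}/(\operatorname{diam}C)^2$, then by induction the first trial of Algorithm \ref{alg:free} has $L=2^{-k-1}L_{-1}$ and $t=1$, and is accepted.
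Step 1 now gives (ii) and (iii).
\end{proof}

In particular, convergence on $\ell_q$ balls with $q>2$ is not a consequence of their uniform convexity.
It uses the finer information carried by the kernel.

\subsection{Feasible sets that are not strictly convex}
If the subproblem has several solutions, erratic tie-breaking can prevent convergence for trivial reasons.
To exclude this, we follow \citep{bolte2024iterates} and call a linear minimization oracle \emph{specified} if its output is a function of the cost vector that is invariant under positive scaling.
The zigzag between the ends of a flat face used below also drives the first counterexample of \citep{bolte2024iterates}, where the objective is obtained by convex interpolation on a fixed triangle.

\begin{theorem}\label{thm:flat}
Let $C$ be a convex body that is not strictly convex, let $g=\delta_C$, and fix any specified oracle.
There are a convex semialgebraic function $f:\E\to\R$ with Lipschitz gradient and a nonempty open set $W\subset C$ with the following property.
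For every $x^0\in W$ and all parameters, Algorithms \ref{alg:armijo} and \ref{alg:free} generate infinite sequences that do not converge.
\end{theorem}

\begin{proof}
A supporting hyperplane at the midpoint of a boundary segment gives a nonconstant affine function $b$ that is nonnegative on $C$ and vanishes on that segment.
Let $v^+$ be the output of the oracle for the cost vector $\nabla b$, so that $b(v^+)=0$.
Pick $v^-\in C\setminus\{v^+\}$ with $b(v^-)=0$, and an affine function $a$ with $a(v^\pm)=\pm2$.
Put $K=\max_C|a|$ and
\[
    e(a,b)\coloneqq\sqrt{(a-1)^2+b^2}+\sqrt{(a+1)^2+b^2}-2,\qquad f(x)\coloneqq b(x)+e(a(x),b(x))^2.
\]
The function $e$ is convex and nonnegative, and it vanishes exactly on $[-1,1]\times\{0\}$.
So $f$ is convex and semialgebraic, and $\min_Cf=f(\frac{v^++v^-}2)=0$.
Let $\varrho$ be the distance from $(a,b)$ to $\{(\pm1,0)\}$.
Where $\varrho>0$, we have $e\le2\varrho$, $\|\nabla e\|\le2$, and $\|\nabla^2e\|\le2/\varrho$.
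Hence $e^2$ is $C^1$ with a bounded Hessian away from two points, and $\nabla f$ is Lipschitz.

Let $W=\{x\in\operatorname{int}C\mid f(x)<4\}$, which is nonempty and open.
Let $x^0\in W$, and write $a_k=a(x^k)$ and $b_k=b(x^k)$.
Suppose that $x^k\in\operatorname{int}C$.
Then convexity gives
\begin{equation}\label{eq:gapb}
    G(x^k)\ge f(x^k)\ge b_k>0.
\end{equation}
Moreover, $\nabla f(x^k)=A_k\nabla a+B_k\nabla b$, where $A_k=\partial_a(e^2)(a_k,b_k)$ and $B_k=1+\partial_b(e^2)(a_k,b_k)\ge1$.
Since $e(\cdot,b_k)$ is positive, even, and strictly convex, $A_k$ has the sign of $a_k$.
If $a_k=0$, then $v^k=v^+$.
Otherwise, comparison with $v^\pm$ gives $A_ka(v^k)+B_kb(v^k)\le-2|A_k|$.
In all cases,
\begin{equation}\label{eq:vertex}
    a(v^k)\le-2\ \text{ if }a_k>0,\qquad a(v^k)\ge2\ \text{ if }a_k\le0,\qquad0\le b(v^k)\le K|A_k|.
\end{equation}
As $e(a,b)\ge2|a|-2$, we get $f(v^k)\ge4>f(x^0)\ge f(x^{k+1})$.
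Hence $t_k<1$ and $x^{k+1}\in\operatorname{int}C$.
By induction the run is infinite, and \eqref{eq:gapb} and \eqref{eq:vertex} hold for all $k$.

Suppose that $\{x^k\}$ converges.
By Theorem \ref{thm:subseq} and \eqref{eq:gapb}, $f(x^k)\to0$.
Thus $b_k\to0$ and $a_k\to\bar a\in[-1,1]$.
By \eqref{eq:vertex}, $|a_{k+1}-a_k|\ge2t_k$, so $t_k\to0$.
Since
\begin{equation}\label{eq:bk}
    b_{k+1}\ge(1-t_k)b_k>0
\end{equation}
and $b_k\to0$, we have $\sum_kt_k=\infty$.
If $\bar a\ne0$, the increments $a_{k+1}-a_k$ would eventually have one sign and a divergent sum.
Therefore $\bar a=0$.

For $|a|\le1/2$, we have $e(a,b)\le2b^2$, and so $\|\nabla(e^2)(a,b)\|\le8b^2$.
For large $k$, it follows that $|a_k|\le1/4$ and $b(v^k)\le8Kb_k^2\le b_k$.
Put $\bar t=1/(8K)$.
On the segment $[x^k,x^k+\bar td^k]$, we then have $|a|\le1/2$ and $0\le b\le b_k$, and hence $\|\nabla f-\nabla b\|=O(b_k^2)$.
By \eqref{eq:mvt} and \eqref{eq:gapb}, inequality \eqref{eq:sufficient} holds for all $t\in(0,\bar t]$ and all large $k$.
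Lemma \ref{lem:short}, \eqref{eq:gapb}, and the boundedness of $C$ give $2^kb_k\to0$.
But \eqref{eq:bk} shows that the positive sequence $\{2^kb_k\}$ is eventually nondecreasing, a contradiction.
\end{proof}

Theorem \ref{thm:flat} applies to every full-dimensional polytope in dimension at least two.
Together with Corollary \ref{cor:examples}, it gives a complete answer for the usual norm balls.

\begin{corollary}\label{cor:dichotomy}
Let $1\le q\le\infty$, and let $C$ be the unit $\ell_q$ ball in dimension at least two, or the unit Schatten-$q$ ball of matrices with at least two rows and two columns.
Let $g=\delta_C$.
Fix a specified oracle, and use Algorithm \ref{alg:free} or the monotone version of Algorithm \ref{alg:armijo}.
Then the method stops or converges for every semialgebraic $C^1$ function $f$ and every $x^0\in C$ if and only if $1<q<\infty$.
\end{corollary}

\subsection{Nonmonotone linesearch with a vanishing gradient}
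Finally, the requirement in Theorem \ref{thm:main} (b) that the run be monotone or that $\nabla f(x^*)\ne0$ cannot be dropped.

\begin{proposition}\label{prop:nonmonotone}
Let $g$ be the indicator function of the strongly convex set $[-1,1]\subset\R$, and let $f(x)=(9x^2-1)^3$.
With $x^0=1/2$, $\beta=p=p_k=1/2$, and $\sigma=1/32$, Algorithm \ref{alg:armijo} generates $x^k=(-1)^k/3+2^{-k}/6$.
\end{proposition}

\begin{proof}
The stated points satisfy $|x^k|\le1/2$ and $0<|9(x^k)^2-1|\le\frac542^{-k}$.
Since $f'(x)=54x(9x^2-1)^2$, they also satisfy
\[
    S(x^k)=\{(-1)^{k+1}\},\qquad x^{k+1}=x^k+\tfrac12d^k,\qquad|f(x^k)|\le2\cdot8^{-k},\qquad0<G(x^k)\le64\cdot4^{-k}.
\]
Suppose that the algorithm has generated $x^0,\ldots,x^k$.
Then
\[
    2^kF_k=f(x^0)+\sum_{j=1}^k2^{j-1}f(x^j)\ge\frac{125}{64}-\frac13>\frac32.
\]
The stepsize $1$ is rejected because $f(\pm1)=512>F_0\ge F_k$.
The stepsize $1/2$ is accepted because $f(x^{k+1})+\frac\sigma2G(x^k)\le\frac148^{-k}+4^{-k}<F_k$.
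\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have strengthened the subsequential convergence theory of two linesearch-based generalized conditional gradient methods, while asking for no modulus of continuity of the gradient.
All accumulation points of both methods are stationary.
On definable problems that satisfy the curvature condition, one accumulation point forces the whole sequence to converge.
The answer is exact for the order of the uniformly convex structure, and for the monotone methods on $\ell_q$ and Schatten-$q$ balls.

For general convex bodies, strict convexity is necessary but not sufficient, whereas the hypothesis of Proposition \ref{prop:sufficient} (iii) is sufficient for definable data and monotone runs.
We have not shown that this hypothesis is necessary, and a full geometric characterization remains open.
It is also open whether the threshold $\rho=2$ moves when $\nabla f$ is required to be Lipschitz, since the function in Theorem \ref{thm:rho} is only shown to be $C^1$.

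\end{document}
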